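# A DE FINETTI THEOREM FOR THE WHOLE SAMPLE FROM A GIBBS FIELD WITH BOUNDED INTERACTIONS, WITH APPLICATIONS TO DENSITY ESTIMATION AND THE GIBBS SAMPLER

Claude

*Autonomous unpublished manuscript*

Let $X_1,\dots,X_n$ have a joint density whose total interaction at each site is at most $B$. The constant $B$ need not be small, and neither mixing nor stationarity is assumed. We compare the data with $n$ iid draws from the mixture estimator, the average of the one-site conditional densities. Every permutation-invariant event has the same probability for the two samples, up to a factor and a power that depend only on $B$. Moreover, $k$ randomly chosen observations are within $O(k/n)$ in total variation of a mixture of iid laws. It follows that, when the conditional densities lie in a Hölder ball, a symmetric density estimator with the iid optimal $L^\infty$ rate (in a sufficiently high moment) keeps that rate if and only if the mixture estimator attains it. The results are applied to Gibbs samplers on graphs of bounded degree, which need not have converged.

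*AMS subject classifications.* Primary 60G09, 62G07; secondary 60K35, 62M40.

*Key words and phrases.* Contiguity, density estimation, finite de Finetti theorem, Gibbs field, Gibbs sampler, mixture estimator.

## 1. Introduction

This paper concerns how much of the theory for iid samples remains true for dependent data. Yu (1993) studied one instance: whether kernel estimators keep the iid minimax rate in the $L^\infty$ norm [Khas'minskii (1978), Stone (1983)] for β-mixing sequences and for Gibbs sampler output. For the sampler she compared the kernel estimator with the mixture estimator of Gelfand and Smith (1990), which is an average of conditional densities.

Later work covers other procedures and other forms of weak dependence. See Hansen (2008) for kernel estimators under strong mixing, and Dagan, Daskalakis, Dikkala and Jayanti (2019) for learning under Dobrushin's condition. Neumann (1998) coupled a weakly dependent sample with an iid one so that the two nearly coincide as sets. Without weak dependence, sums centered by one-site conditional means are still known to behave well [Comets and Janžura (1998), Chatterjee (2007)].

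We show that for Gibbs fields with bounded interactions all symmetric procedures can be treated at once, and that weak dependence is not needed. Let $f^M$ be the average over $i$ of the conditional density of $X_i$ given the other observations. Given the data $X=(X_1,\dots,X_n)$, let $X^*$ consist of $n$ iid draws from $f^M$. If the total interaction at each site is at most $B$, in the sense of (2.1), then every permutation-invariant event $A$ satisfies

$$P(X\in A)\le C\,P(X^*\in A)^{\eta},\qquad P(X^*\in A)\le C\,P(X\in A)^{\eta}. \tag{1.1}$$

Here $C$ and $\eta>0$ depend only on $B$, and not on $n$, the state space or the interaction graph. The field may be critical, or may have several phases. A conditional form of (1.1) carries uniform iid error bounds for any symmetric estimator over to the field. The target becomes a random density within $O_P(n^{-1/2})$ of $f^M$ in $L^2$.

Inequality (1.1) is a finite de Finetti theorem for the whole sample. Diaconis and Freedman (1980) showed that $k$ coordinates of an exchangeable vector of length $n$ are within $O(k^2/n)$ of a mixture of iid laws, and within $O(|E|k/n)$ on a finite space $E$. Neither bound is informative at $k=n$. For that case there is the de Finetti reduction [cf. Christandl, König and Renner (2009)], which loses a factor $(n+1)^{|E|-1}$ and is void on a continuous space. Under (2.1) we obtain both (1.1) and the rate $k/n$, with no dependence on $E$.

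The closest earlier work is Han and Niles-Weed (2024). For independent, nonidentically distributed observations, they bounded the $\chi^2$ distance between the shuffled sample and an iid sample uniformly in $n$. They also obtained the rate $k/n$ for conditionally independent observations. In that setting their exponents are better than ours and their boundedness conditions are weaker. Their analysis uses the fact that the likelihood ratio is a permanent, as does work on the broken sample problem [Bai and Hsing (2005), Jiao, Wu and Xu (2025)]. A general interaction destroys this structure.

For mean-field models, approximate independence of $o(n)$ coordinates is known under conditions on the minimizers of the free energy [Ben Arous and Zeitouni (1999)]. The rate $k/n$ is known at high temperature [Lacker (2022)]. Eldan (2018) and Austin (2019) decompose low-complexity Gibbs measures into nearly product measures, with errors of order $o(n)$.

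Our proof has three steps.

1. One sweep of the Gibbs sampler, in a suitable order, represents the field as a mixture of laws with Gaussian concentration.
2. For each such law, an exact identity shows that $n-1$ unordered observations carry only $O(1/n)$ information about the remaining one.
3. An entropy argument turns this into bounds on positive and negative moments of the likelihood ratio.

Condition (2.1) excludes Gaussian fields and hard constraints, and it is not implied by β-mixing. Our constants deteriorate quickly as $B$ grows.

Section 2 states the condition and collects some tools. Section 3 contains the main results, Theorems 3.5 and 3.6. Section 4 treats density estimation in the $L^\infty$ norm and the Gibbs sampler. Two auxiliary proofs are in the Appendix. Constants $C$ may differ between occurrences and depend only on $B$ (or on $b$, in Lemmas 3.2 and 3.3) unless stated otherwise.

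## 2. Preliminaries

Let $(E,\lambda)$ be a standard Borel probability space and let $n\ge2$. Suppose $X$ has law $Q$ with density $e^H$ with respect to $\lambda^n$, where $H$ is bounded, measurable and defined everywhere. For $x,x'\in E^n$ and a set $T$ of sites, let $x^T$ be $x$ with its coordinates in $T$ replaced by those of $x'$. The strength of the interaction among the sites of $S$ is

$$\omega_S(H)=\sup_{x,x'}\Big|\sum_{T\subset S}(-1)^{|T|}H(x^T)\Big|.$$

We abbreviate these numbers as $\omega_i,\omega_{ij},\omega_{ijk}$, and set them to zero when an index is repeated.

*Bounded interaction condition.* For every site $i$,

$$\sum_{S\ni i,\ |S|\le3}\omega_S(H)\le B. \tag{2.1}$$

If $H=\sum_A\Phi_A+\text{constant}$, where $\Phi_A$ depends only on the coordinates in $A$, then (2.1) holds with

$$B=8\max_i\sum_{A\ni i}|A|^2\|\Phi_A\|_\infty. \tag{2.2}$$

This covers Markov random fields with bounded potentials on graphs of bounded degree, as in Geman and Geman (1984), at every positive temperature. It also covers bounded pair interactions with uniformly summable couplings, including mean-field models.

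Write $x^{i\leftarrow t}$ for $x$ with its $i$th coordinate replaced by $t$. The one-site conditional densities $f_i$ and the *mixture estimator* $f^M$ are given by

$$\frac1{f_i(t|x)}=\int \exp\{H(x^{i\leftarrow s})-H(x^{i\leftarrow t})\}\,\lambda(ds),\qquad f^M=\frac1n\sum_{i=1}^nf_i(\cdot|X). \tag{2.3}$$

Then $f=Ef^M$ is the average marginal density of the observations. For a density $\theta$, we write $\theta^k$ for the law of $k$ iid draws from $\theta$. The *shuffle* of $X$ is obtained by applying an independent uniform permutation to its coordinates. *Symmetric* means measurable and invariant under permutations of the coordinates.

LEMMA 2.1. *Let $i,j,k$ be distinct.*

(i) $e^{-\omega_i}\le f_i\le e^{\omega_i}$.

(ii) *Changing $x_j$ changes $\log f_i(t|x)$ by at most $\omega_{ij}$. Hence it changes $f_i(\cdot|x)$ by at most $e^{\omega_i}\omega_{ij}$ uniformly, and by at most $\omega_{ij}$ in total variation.*

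(iii) *The mixed difference of $\log f_i(t|x)$ in $x_j$ and $x_k$ is at most $\omega_{ij}\omega_{ik}+\omega_{ijk}$ in absolute value.*

PROOF. The exponent in (2.3) is bounded by $\omega_i$, and it changes by at most $\omega_{ij}$ with $x_j$. This gives (i) and (ii).

At the four configurations in (iii), the exponent equals $h$, $h+u$, $h+v$ and $h+u+v+w$, where $|u|\le\omega_{ij}$, $|v|\le\omega_{ik}$ and $|w|\le\omega_{ijk}$. Removing $w$ costs at most $\omega_{ijk}$. The mixed derivative of $(a,a')\mapsto\log\int e^{h+au+a'v}d\lambda$ is a covariance of $u$ and $v$, so it is bounded by $\omega_{ij}\omega_{ik}$. □

For a random element $Z$ of a separable real Hilbert space, put

$$\|Z\|_\psi=\inf\{c>0:\ E\exp(\|Z\|^2/c^2)\le2\}.$$

This is a norm, and conditional expectation does not increase it. Random functions on $E$ are regarded as elements of $L^2$.

LEMMA 2.2. (i) *If $d_1,\dots,d_n$ are Hilbert-valued martingale differences with $\|d_i\|\le c_i$, then $\|\sum d_i\|_\psi^2\le6\sum c_i^2$.*

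(ii) *Let $X$ have any law on $E^n$, and let $E_j$ denote conditional expectation given all coordinates except the $j$th. Let $h_j$ be Hilbert-valued functions on $E^n$ with $\|h_j\|\le a$, and put $F=\sum_j(h_j-E_jh_j)$. If changing $x_k$ changes $F$ by at most $c_k$ in norm, then $\|F(X)\|_\psi^2\le6a\sum_kc_k$.*

Part (i) follows by integrating the inequality $P(\|\sum d_i\|\ge t)\le2\exp(-t^2/2\sum c_i^2)$ of Pinelis [(1994), Theorem 3.5]. Part (ii) is a Hilbert space version of an inequality of Chatterjee (2007), and is proved in the Appendix.

## 3. Comparison with iid samples

Call a law $R$ on $E^n$ with bounded log-density $G$ *$b$-regular* if the following two conditions hold.

(R1) $\omega_i(G)+\sum_j\omega_{ij}(G)\le b$ for every $i$.

(R2) Under $R$, $\|F-EF\|_\psi\le b\sqrt n$ for every measurable Hilbert-valued $F$ that changes by at most 1 in norm when one coordinate changes.

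The law $Q$ need not satisfy (R2) with $b$ independent of $n$. We show that it is a mixture of laws that do. Let $Q_y$ be the law of the state after one sweep of the Gibbs sampler started at $y$. Its density is

$$q_y(x)=\prod_{k=1}^nf_k(x_k|x_1,\dots,x_{k-1},y_{k+1},\dots,y_n).$$

Each update preserves $Q$, so $Q=\int Q_y\,Q(dy)$.

LEMMA 3.1. *Under (2.1), the sites can be numbered so that every $Q_y$ is $b$-regular, with $b$ depending only on $B$.*

PROOF. Apply Lemma 2.1 to each factor of $q_y$. For any numbering,

$$\omega_i(\log q_y)\le\omega_i+\sum_k\omega_{ik},\qquad \omega_{ij}(\log q_y)\le\omega_{ij}+\sum_k(\omega_{ik}\omega_{jk}+\omega_{ijk}).$$

Thus (R1) holds with $4B+B^2$.

For (R2), define

$$z_i=\sum_{m\ge0}\ \sum_{i=i_0<i_1<\dots<i_m}\omega_{i_0i_1}\cdots\omega_{i_{m-1}i_m}.$$

Number the sites uniformly at random. A given path through $m+1$ distinct sites is increasing with probability $1/(m+1)!$. The paths of $m$ steps from a given site have total weight at most $B^m$. By Minkowski's inequality, the value of $z$ at any given site has $L^2$ norm at most

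$$\zeta=\sum_{m\ge0}\frac{B^m}{\sqrt{(m+1)!}}.$$

Hence some numbering satisfies $\sum z_i^2\le n\zeta^2$. We fix it from now on. It does not depend on $y$.

We now use the coupling bound for martingale differences [cf. Kontorovich and Ramanan (2008)]. Take two sweeps from $y$ that agree before site $i$ and have arbitrary values at $i$. Couple each later update maximally. By Lemma 2.1(ii), the probability $\rho_k$ of a disagreement at $k>i$ satisfies $\rho_k\le\sum_{i\le j<k}\omega_{jk}\rho_j$. So the expected number of disagreements is at most $z_i$.

For $F$ as in (R2), the $i$th difference of the Doob martingale of $F$ therefore has norm at most $z_i$. Lemma 2.2(i) gives (R2) with $\sqrt6\,\zeta$. □

In the next two lemmas $R$ is $b$-regular, $\theta$ is its average marginal density, and $\pi=\theta\lambda$. Let $L$ be the density of its shuffle with respect to $\pi^n$, and put

$$\nu(t|\xi)=\frac{L(t,\xi)}{\int L(s,\xi)\,\pi(ds)},\qquad \xi\in E^{n-1}.$$

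LEMMA 3.2. *With $M=e^{2b}$ we have $M^{-1}\le\nu\le M$. If $\xi$ consists of the last $n-1$ coordinates of the shuffle, then, in $L^2(\pi)$,*

$$\|\nu(\cdot|\xi)-1\|_\psi\le Cn^{-1/2}. \tag{3.1}$$

PROOF. In this proof $X$ has law $R$, the numbers $\omega_{ij}$ refer to $R$, and all densities are taken with respect to $\pi$. Let $r$ be the joint density and $g_i$ the one-site conditional densities. Since $e^{-b}\le\theta\le e^b$, Lemma 2.1 shows that $M^{-1}\le g_i\le M$. It also shows that changing $x_j$ changes $g_i$ by at most $M\omega_{ij}$ uniformly. By the choice of $\pi$, $n^{-1}\sum_iEg_i(\cdot|X)=1$.

Let $I$ be a uniform random site, independent of $X$, and put $g=g_I(\cdot|X)$. We may take $X_I$ as the first coordinate of the shuffle. Let $\mathcal G$ be generated by the symmetric functions of $X_{-I}=(X_j)_{j\ne I}$. Then

$$\nu(\cdot|\xi)=E(g\mid\mathcal G). \tag{3.2}$$

This gives the bounds on $\nu$.

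*Step 1: an identity.* For $i\ne j$ and bounded symmetric $\Psi$ on $E^{n-1}$,

$$E\big[\Psi(X_{-i})\,g_i(X_j|X)\,g_j(\cdot|X^{i\leftarrow X_j})\big]=E\big[\Psi(X_{-j})\,g_j(X_i|X)\,g_j(\cdot|X)\big]. \tag{3.3}$$

To see this, let $w(z,t)$ be the configuration with the value $t$ at both $i$ and $j$, and the values $z$ elsewhere. The density of $X_{-i}$ multiplied by $g_i(x_j|x)$ is $r(w(z,x_j))$. The density of $X_{-j}$ multiplied by $g_j(x_i|x)$ is $r(w(z,x_i))$. So both sides of (3.3) equal

$$\iint\Psi(z,t)\,g_j(\cdot|w(z,t))\,r(w(z,t))\,\pi^{n-2}(dz)\,\pi(dt).$$

Define

$$U=\frac1n\sum_{j=1}^ng(X_j)\,g_j(\cdot|X),\qquad\text{so that}\qquad\langle U,1\rangle=\frac1n\sum_{j=1}^ng(X_j).$$

Sum (3.3) over $i\neq j$, add the terms $i=j$, which are the same on both sides, and divide by $n^2$. On the left, replace $g_j(\cdot|X^{i\leftarrow X_j})$ by $g_j(\cdot|X)$. Since $\sum_j\omega_{ij}\le b$, this changes the average over $j$ by at most $C/n$ uniformly. As $\Psi$ is arbitrary, we obtain

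$$\big\|E\big(U-\langle U,1\rangle g\mid\mathcal G\big)\big\|\le C/n\quad\text{a.s.} \tag{3.4}$$

*Step 2: linearization.* Let $\hat T$ be the integral operator with kernel

$$\hat T(s,t)=\frac1n\sum_jg_j(s|X)g_j(t|X),$$

and let $T=E\hat T$. Changing one coordinate changes this kernel by at most $C/n$ in $L^2(\pi^2)$. Hence (R2) gives $\|(\hat T-T)g\|_\psi\le Cn^{-1/2}$.

Next fix $I=i$ and put $h_j(x)=g_i(x_j|x)g_j(\cdot|x)$. Then

$$E_jh_j=g_j(\cdot|x)\int g_i(t|x^{j\leftarrow t})\,g_j(t|x)\,\pi(dt),$$

which is within $C\omega_{ij}$ of $\langle g_i,g_j\rangle g_j$. Thus $F=\sum_j(h_j-E_jh_j)$ is within $C$ of

$$n(U-\hat Tg)=\sum_j\big\{g_i(x_j|x)-\langle g_i,g_j\rangle\big\}g_j.$$

Changing $x_k$ changes the $j$th term of this sum by at most $C(\omega_{ik}+\omega_{jk}+1_{\{j=k\}})$. So it changes $F$ by at most $c_k=C(1+n\omega_{ik})$, and $\sum_kc_k\le Cn$. Lemma 2.2(ii) gives $\|F\|_\psi\le C\sqrt n$, uniformly in $i$. Combining the two estimates,

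$$\|U-Tg\|_\psi\le Cn^{-1/2}. \tag{3.5}$$

*Step 3: inversion.* The kernel of $T$ is symmetric and $T1=1$. Hence $\langle Tg,1\rangle=1$, and (3.5) gives $\|\langle U,1\rangle-1\|_\psi\le Cn^{-1/2}$. Insert this and (3.5) in (3.4), and use (3.2). We find

$$\|\nu-T\nu\|_\psi\le Cn^{-1/2}.$$

The kernel of $T$ is at least $M^{-2}$. Subtracting $M^{-2}$ leaves a nonnegative symmetric kernel whose rows integrate to $1-M^{-2}$. So $T$ has norm at most $1-M^{-2}$ on functions of mean zero. Since $\nu-1$ has mean zero, $\|\nu-1\|\le M^2\|\nu-T\nu\|$. This proves (3.1). □

LEMMA 3.3. *There are $\varepsilon\in(0,1)$ and $C$, depending only on $b$, such that*

$$\int(L^{1+\varepsilon}+L^{-\varepsilon})\,d\pi^n\le C.$$

PROOF. We use a variant of Herbst's argument. The function $\log L$ is bounded, so $K(s)=\log\int L^sd\pi^n$ is smooth and convex, with $K(0)=K(1)=0$. Let $R_s$ have density $L^se^{-K(s)}$ with respect to $\pi^n$. Then $R_1$ is the law of the shuffle. With $D$ denoting relative entropy,

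$$a(s):=D(R_s\|\pi^n)=sK'(s)-K(s),\qquad D(R_s\|R_1)=a(s)-K'(s).$$

Under $R_s$, the conditional density of one coordinate given the others is $\nu_s=\nu^s/\int\nu^sd\pi$. For $|s|\le2$, the bounds on $\nu$ give $\|\nu_s-1\|\le C|s|\,\|\nu-1\|$.

Relative entropy with respect to a product measure is at most the sum of the expected one-site conditional relative entropies [Boucheron, Lugosi and Massart (2013), Chapter 4]. Relative entropy is also at most the $\chi^2$ distance. Hence

$$a(s)\le n\int\|\nu_s-1\|^2dR_s\le Cs^2\int n\|\nu-1\|^2dR_s.$$

Now apply the inequality $\int V\,dR_s\le D(R_s\|R_1)+\log\int e^VdR_1$, with $V$ a small multiple of $n\|\nu-1\|^2$. By (3.1), there is $\kappa\ge1$ depending only on $b$ such that

$$a(s)\le\kappa s^2\{1+a(s)-K'(s)\},\qquad |s|\le2. \tag{3.6}$$

Put $\varepsilon=1/(8\kappa)$. At $s=1$, (3.6) gives $K'(1)=a(1)\le\kappa$.

At $s=1+\varepsilon$ we have $K\ge0$, so $K'\ge a/(1+\varepsilon)$ and $0\le a-K'\le\varepsilon a$. Then (3.6) gives $a\le4\kappa+a/2$, that is, $a\le8\kappa$. By convexity,

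$$K(1+\varepsilon)\le\varepsilon K'(1+\varepsilon)\le\varepsilon a(1+\varepsilon)\le1.$$

For the negative moment, let $u(s)=K(s)/s$, with $u(0)=K'(0)$. Then $u'=a/s^2\ge0$ and $K'=u+su'$. Also $u\le u(1)=0$ for $s\le1$. For $|s|\le\varepsilon$, dividing (3.6) by $s^2$ gives

$$u'\le\kappa(1-u)+\kappa(s^2+|s|)u'\le\kappa(1-u)+u'/4.$$

So $u'\le2\kappa(1-u)$, and therefore

$$1-u(-\varepsilon)\le e^{4\kappa\varepsilon}\{1-u(\varepsilon)\}\le2\{1-u(\varepsilon)\}.$$

Convexity gives $K(\varepsilon)\ge-K'(1)\ge-\kappa$. We conclude that $K(-\varepsilon)=-\varepsilon u(-\varepsilon)\le2(\varepsilon+\kappa)$. □

We return to $Q$. Let $Y$ have law $Q$, and let $X$ be the result of one sweep from $Y$. Then $X$ has law $Q$ as well. Let $\theta_y$ be the average marginal density of $Q_y$.

LEMMA 3.4. *Under (2.1), $\|\theta_Y-f^M\|_\psi\le Cn^{-1/2}$ in $L^2(\lambda)$.*

PROOF. Let $Z^k=(X_1,\dots,X_k,Y_{k+1},\dots,Y_n)$, and put $F=\sum_kf_k(\cdot|Z^k)$. Then

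$$E(F\mid Y)=n\theta_Y. \tag{3.7}$$

For fixed $Y$, changing one coordinate of $X$ changes $F$ by at most $Be^B$. So Lemma 3.1 gives $\|F-n\theta_Y\|_\psi\le C\sqrt n$.

To compare $F$ with $nf^M$, we use a forward and backward martingale decomposition, an idea of Lyons and Zheng (1988). Put $G_j(z)=\sum_{k<j}f_k(\cdot|z)$ and $\tilde G_j=G_j-E_jG_j$, with $E_j$ taken under $Q$. Then $\|\tilde G_j\|\le Be^B$. The function $E_jG_j$ has the same value at $Z^{j-1}$ and $Z^j$. Telescoping therefore gives

$$nf^M-F=\sum_j\{G_j(Z^j)-G_j(Z^{j-1})\}=\sum_j\tilde G_j(Z^j)-\sum_j\tilde G_j(Z^{j-1}).$$

The sequence $Z^0,\dots,Z^n$ is a Markov chain, and each pair $(Z^{j-1},Z^j)$ is exchangeable. Thus $\tilde G_j(Z^j)$ has mean zero given $Z^0,\dots,Z^{j-1}$, and $\tilde G_j(Z^{j-1})$ has mean zero given $Z^j,\dots,Z^n$. Lemma 2.2(i) bounds the $\psi$ norm of each sum by $C\sqrt n$. □

THEOREM 3.5. *Assume (2.1). There are $\varepsilon\in(0,1)$ and $C$, depending only on $B$, and a random density $\Theta$, defined jointly with $X$, with the following properties.*

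(i) *$\Theta$ lies in the closed convex hull in $L^2(\lambda)$ of the densities $f_i(\cdot|x)$, and $\|\Theta-f^M\|_\psi\le Cn^{-1/2}$.*

(ii) *Given $\Theta$, each coordinate of the shuffle of $X$ has density $\Theta$. The whole shuffle has a density $L_\Theta$ with respect to $\Theta^n$, and*

$$\int(L_\Theta^{1+\varepsilon}+L_\Theta^{-\varepsilon})\,d\Theta^n\le C.$$

(iii) *Put $\delta=\varepsilon/(1+\varepsilon)$. Almost surely, for all symmetric $A\subset E^n$,*

$$P(X\in A\mid\Theta)\le C\,\Theta^n(A)^\delta,\qquad\Theta^n(A)\le C\,P(X\in A\mid\Theta)^\delta. \tag{3.8}$$

(iv) *Let $\mathcal F$ be a closed convex set of densities in $L^2(\lambda)$ containing every $f_i(\cdot|x)$. Let $\ell(x,\theta)\ge0$ be measurable, and symmetric in $x$. Then*

$$P\{\ell(X,\Theta)>t\}\le C\sup_{\theta\in\mathcal F}\theta^n\{\ell(\cdot,\theta)>t\}^\delta,\qquad E\ell(X,\Theta)\le C\sup_{\theta\in\mathcal F}\Big(\int\ell(\cdot,\theta)^{1/\delta}d\theta^n\Big)^\delta.$$

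PROOF. Take $\Theta=\theta_Y$. Part (i) follows from (3.7) and Lemma 3.4.

By Lemmas 3.1 and 3.3, the assertions of (ii) hold conditionally on $Y$. Given $\Theta=\theta$, the law of $X$ is a mixture of laws $Q_y$ with $\theta_y=\theta$. Since $v\mapsto v^{1+\varepsilon}+v^{-\varepsilon}$ is convex, (ii) follows.

Hölder's inequality with exponents $1+\varepsilon$ and $1/\delta$ gives (iv) and the first inequality in (3.8). For the second,

$$\Theta^n(A)=\int_AL_\Theta^{\delta}L_\Theta^{-\delta}\,d\Theta^n\le\Big(\int_AL_\Theta\,d\Theta^n\Big)^\delta\Big(\int L_\Theta^{-\varepsilon}d\Theta^n\Big)^{1-\delta}.\qquad\square$$

THEOREM 3.6. *Assume (2.1).*

(i) *The inequalities (1.1) hold for every symmetric $A$, with $C$ and $\eta>0$ depending only on $B$.*

(ii) *For $1\le k\le n$, the law of the first $k$ coordinates of the shuffle is within $Ck/n$ in total variation of the mixture $E\,\Theta^k$.*

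(iii) *Consider a sequence of fields with a common $B$, for which $\|f^M-f\|_2=O_P(n^{-1/2})$. Then the laws of the shuffles and the iid laws $f^n$ are mutually contiguous.*

PROOF. If $\theta$ and $\mu$ are densities and $\mu\ge e^{-B}$, the Cauchy–Schwarz inequality gives

$$\theta^n(A)^2\le\mu^n(A)\exp\{ne^B\|\theta-\mu\|_2^2\}. \tag{3.9}$$

Each of $\Theta$, $f^M$ and $f$ is at least $e^{-B}$.

(i) Put $V=ne^B\|\Theta-f^M\|_2^2$. By Theorem 3.5(i), there is $\gamma\in(0,\delta/2]$, depending only on $B$, with $Ee^{2\gamma V}\le2$. By (3.8) and (3.9),

$$P(X\in A)\le CE\,\Theta^n(A)^{2\gamma}\le CE\big[(f^M)^n(A)^\gamma e^{\gamma V}\big]\le CP(X^*\in A)^\gamma.$$

The last step uses the Cauchy–Schwarz and Jensen inequalities. In the same way,

$$P(X^*\in A)\le E\,(f^M)^n(A)^{2\gamma}\le E\big[\Theta^n(A)^\gamma e^{\gamma V}\big]\le CP(X\in A)^{\gamma\delta}.$$

Take $\eta=\gamma\delta$.

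(ii) Condition on $\Theta$, and apply Lemma A1 of the Appendix to $L_\Theta$. Its hypotheses are supplied by Theorem 3.5(ii).

(iii) We have $n\|\Theta-f\|_2^2=O_P(1)$. Let $A_n$ be symmetric events. By (3.9), $f^n(A_n)\to0$ if and only if $\Theta^n(A_n)\to0$ in probability. By (3.8), this holds if and only if $P(X\in A_n)\to0$. Symmetric events suffice because the likelihood ratio is symmetric. □

*Remarks on Theorems 3.5 and 3.6.*

REMARK 1. It is enough that (2.1) hold for the conditional law of $X$ given an auxiliary variable $W$. The $f_i$ are then the conditional densities given $W$ and the other sites. One makes the sweep conditionally on $W$ and averages as in the proof of Theorem 3.5(ii).

For example, $W$ may be the configuration outside a window, in any infinite-volume Gibbs state whose potential has (2.2) finite. It may also be a random graph or an arbitrary hidden process. Condition (2.1) survives when some coordinates are fixed, so the theorems apply to any subset of the sites.

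REMARK 2. The comparison cannot be improved to convergence in total variation. Let $\lambda$ be uniform on $\{-1,1\}$, let $S=\sum x_i$, and take $H=-S^2/(2n)+\text{constant}$. Then $S/\sqrt n$ tends to $N(0,1/2)$. Every mixture of iid laws gives the event $\{|S|\le\sqrt n\}$ probability at most $P(|N(0,1)|\le1)+o(1)$. So the distance from all such mixtures stays bounded away from zero.

Also $EX_1X_2\sim-1/(2n)$, whereas this moment is nonnegative under any mixture. Hence the order $k/n$ is attained both at $k=2$ and at $k=n$.

REMARK 3. Bounded conditional densities alone are not enough. In the same setting take $H=-|S|+\text{constant}$. Then $\omega_i\le2$, but $S=O_P(1)$, so $Q$ is asymptotically singular to every mixture of iid laws. We do not know whether the terms with $|S|=3$ can be dropped from (2.1).

## 4. Density estimation in the $L^\infty$ norm and the Gibbs sampler

Let $E=[0,1]^d$ with Lebesgue measure. Let $W(p,\Lambda)$ be the set of densities whose Hölder norm of order $p>0$ is at most $\Lambda$. It is convex and closed in $L^2$. For $\Lambda>1$ its iid minimax rate in the $L^\infty$ norm is

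$$r_n=(n^{-1}\log n)^{p/(2p+d)}.$$

In this section constants may also depend on $p$, $d$ and $\Lambda$.

If $g$ is a difference of two members of $W(p,\Lambda)$, then

$$\|g\|_\infty\le C\|g\|_2^{2p/(2p+d)}. \tag{4.1}$$

Indeed, on a subcube of side $h\le1$, $g$ is within $Ch^p$ of a polynomial of bounded degree. Equivalence of norms on such polynomials gives $\|g\|_\infty\le C(h^p+h^{-d/2}\|g\|_2)$, and (4.1) follows by optimizing over $h$.

The estimator below is any symmetric function of the data. It need not be linear, it may use a data-driven bandwidth, and it requires no knowledge of $H$.

THEOREM 4.1. *Assume (2.1), and suppose that every $f_i(\cdot|x)$ lies in $W(p,\Lambda)$. Let $\hat f$ be a symmetric estimator, and let $\delta$ be as in Theorem 3.5.*

(i) *For all $t,u>0$,*

$$P\big\{\|\hat f-f^M\|_\infty>t+C(u/n)^{p/(2p+d)}\big\}\le C\sup_{\theta\in W(p,\Lambda)}\theta^n\{\|\hat f-\theta\|_\infty>t\}^\delta+2e^{-u}.$$

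(ii) *Suppose that*

$$\sup_{\theta\in W(p,\Lambda)}\Big(\int\|\hat f-\theta\|_\infty^{1/\delta}\,d\theta^n\Big)^\delta\le A\,r_n. \tag{4.2}$$

*Then $E\|\hat f-f^M\|_\infty\le C(A+1)r_n$, and hence*

$$\big|\,E\|\hat f-f\|_\infty-E\|f^M-f\|_\infty\big|\le C(A+1)r_n. \tag{4.3}$$

PROOF. Apply Theorem 3.5(iv) with $\ell(x,\theta)=\|\hat f(x)-\theta\|_\infty$. This bounds $\|\hat f-\Theta\|_\infty$. Both $\Theta$ and $f^M$ lie in $W(p,\Lambda)$. By Theorem 3.5(i), $\|\Theta-f^M\|_2\le C(u/n)^{1/2}$ with probability at least $1-2e^{-u}$. Now (4.1) gives (i), and integration over $u$ gives (ii). □

REMARK. Kernel estimators of sufficient order with boundary correction satisfy (4.2) for every $\delta$, with $A$ independent of $n$, by Bernstein's inequality. By (4.3), any such iid-optimal estimator has risk $O(r_n)$ for the marginal density exactly when the mixture estimator does.

Part (i) also preserves constants. Suppose that $\|\hat f-\theta\|_\infty\le Ar_n$ with iid probability tending to one, uniformly in $\theta$. Taking $u=(\log n)^{1/2}$ gives $\|\hat f-f^M\|_\infty\le(A+o(1))r_n$ with probability tending to one.

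EXAMPLE 1 (A critical field). Let $\varphi(t)=\sqrt2\cos(2\pi t_1)$ and $m=n^{-1}\sum\varphi(x_i)$, and take $H=nm^2/2+\text{constant}$. This is a Curie–Weiss model at its critical temperature [cf. Ellis and Newman (1978)]. For each $p$ it meets the assumptions of Theorem 4.1, with $B$ and $\Lambda$ independent of $n$.

If $Z$ is an independent standard normal variable, then $m+Z/\sqrt n$ has density proportional to $e^{-nJ(s)}$, where $J(s)=s^2/2-\log\int e^{s\varphi}$. The function $J$ is positive away from zero, grows quadratically, and satisfies $J(s)\sim s^4/16$ at zero. Hence $E|m|\asymp n^{-1/4}$ and $Em^2=O(n^{-1/2})$. By symmetry, $Em=0$.

Since $f^M=1+m\varphi+O(m^2+n^{-1})$ uniformly, we get $E\|f^M-f\|_\infty\asymp n^{-1/4}$. Thus every symmetric estimator satisfying (4.2) with a fixed $A$ has risk $O(r_n)$ when $2p\le d$. When $2p>d$, its risk is of exact order $n^{-1/4}$.

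EXAMPLE 2 (The Gibbs sampler before convergence). Consider a finite graph with degrees at most $\Delta$ and values in $[0,1]^d$. Suppose the conditional density at each site depends only on its neighbors and lies between $1/M$ and $M$. Suppose also that it has Hölder norm of order $p$ at most $\Lambda_0$ in each argument separately.

Run the systematic-scan sampler from any fixed state for any number of sweeps. List the generated values as $X_1,X_2,\dots$, and let $q_k$ be the density from which $X_k$ was drawn. Let $S$ be any deterministic set of $n$ of the indices, such as all updates or all updates of one site. The Gelfand–Smith estimator is

$$\hat f^{GS}=\frac1n\sum_{k\in S}q_k.$$

THEOREM 4.2. *In Example 2 there are $\delta>0$, $\Lambda$ and $C$, depending only on $\Delta,M,\Lambda_0,p$ and $d$, with the following property. Every symmetric estimator $\hat f$ based on $(X_k)_{k\in S}$ that satisfies (4.2) also satisfies*

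$$E\|\hat f-\hat f^{GS}\|_\infty\le C(A+1)r_n.$$

PROOF. The log-density of the run is $\sum_k\log q_k(x_k)$. Each term involves at most $\Delta+1$ values, and each value occurs in at most $\Delta+1$ terms. By (2.2), the run satisfies (2.1) with $B=8(\Delta+1)^3\log M$.

Let $g_k$ be the conditional density of $X_k$ given all other values of the run. It is a normalized product of at most $\Delta+1$ Hölder factors, each bounded below by $1/M$. So all $g_k$ and $q_k$ lie in some $W(p,\Lambda)$. Apply Theorem 4.1 conditionally on the values outside $S$. This gives

$$E\Big\|\hat f-\frac1n\sum_{k\in S}g_k\Big\|_\infty\le C(A+1)r_n.$$

It remains to replace $g_k$ by $q_k$. Call two indices linked if they occur in a common term of the log-density. Each index is linked to at most $(\Delta+1)^2$ indices. For $\phi\in L^2$, put

$$a_k=\phi(X_k)-\langle g_k,\phi\rangle,\qquad b_k=\phi(X_k)-\langle q_k,\phi\rangle.$$

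Suppose $j$ and $k$ are not linked. Then $a_k$ and $b_k$ do not depend on $X_j$, and $a_j$ has mean zero given the other values. The same holds with $j$ and $k$ exchanged. So $Ea_ja_k=Ea_jb_k=Eb_ja_k=0$. Also $Eb_jb_k=0$, since the $b_k$ are martingale differences.

Now $b_k-a_k=\langle g_k-q_k,\phi\rangle$. Summing over an orthonormal basis of functions $\phi$ gives $E\langle g_j-q_j,g_k-q_k\rangle=0$ for unlinked $j,k$. Therefore

$$E\Big\|\frac1n\sum_{k\in S}(g_k-q_k)\Big\|_2^2\le\frac Cn.$$

By (4.1) and Jensen's inequality, the expected $L^\infty$ norm of this difference is at most $Cr_n$. □

REMARK. Theorem 4.2 of Yu (1993) treats the kernel and mixture estimators under geometric mixing and geometric convergence to equilibrium. The bound above needs neither assumption, and it is uniform in the size of the graph. It holds even if the sampler stays in one phase for the whole run. In particular, agreement between a density estimate and the mixture estimator is no evidence that the sampler has converged.

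## APPENDIX

PROOF OF LEMMA 2.2(ii). Let $X^{(j)}$ be $X$ with its $j$th coordinate redrawn from its conditional law. The pair $(X,X^{(j)})$ is exchangeable. For an integer $m\ge1$ put $V=\|F\|^{2m-2}F$. Then

$$E\|F\|^{2m}=\sum_jE\langle h_j-E_jh_j,V\rangle=\frac12\sum_jE\big\langle h_j(X)-h_j(X^{(j)}),\,V(X)-V(X^{(j)})\big\rangle.$$

The derivative of $v\mapsto\|v\|^{2m-2}v$ has norm $(2m-1)\|v\|^{2m-2}$. So

$$\|V(X)-V(X^{(j)})\|\le(2m-1)\,c_j\big\{\|F(X)\|^{2m-2}+\|F(X^{(j)})\|^{2m-2}\big\}.$$

With $\sigma^2=2a\sum c_j$, it follows that $E\|F\|^{2m}\le(2m-1)\sigma^2E\|F\|^{2m-2}$. Thus the even moments of $\|F\|$ are at most those of $N(0,\sigma^2)$. Hence $E\exp(\|F\|^2/3\sigma^2)\le\sqrt3<2$. □

LEMMA A1. *Let $L$ be a symmetric probability density with respect to $\pi^n$ whose one-dimensional marginals are $\pi$. Let $1<\rho\le2$. For a set $U$ of coordinates, let $L_U$ be the conditional expectation of $L$ under $\pi^n$ given those coordinates. Then*

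$$\|L_{\{1,\dots,k\}}-1\|_\rho\le C_\rho\|L\|_\rho\,k/n,\qquad1\le k\le n.$$

PROOF. Use the notation $F_U$ for any $F\in L^\rho(\pi^n)$. If $U,S_1,\dots,S_m$ are disjoint, then

$$\sum_{a=1}^m\|F_{U\cup S_a}-F_U\|_\rho^2\le C_\rho\|F\|_\rho^2. \tag{1}$$

To see this, start from $U$ and reveal $S_1,\dots,S_m$ in turn. Let $d_a$ be the resulting martingale differences of $F$. By independence, $F_{U\cup S_a}-F_U=(d_a)_{U\cup S_a}$. Since $\rho\le2$, we have $\sum\|d_a\|_\rho^2\le\|(\sum d_a^2)^{1/2}\|_\rho^2$. The square function inequality of Burkholder (1973) bounds the last quantity by $C_\rho\|F\|_\rho^2$.

Let $l\le n/2$ and $m=\lfloor n/2l\rfloor$. Choose disjoint sets $S_1,\dots,S_m,S_1',\dots,S_m'$, each of size $l$. Apply (1) to $L$, with $U=\bigcup S_a'$ and the blocks $S_a$. By symmetry all the terms are equal. So $F=L_{U\cup S_1}-L_U$ has norm at most $C_\rho m^{-1/2}\|L\|_\rho$.

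The function $F$ is symmetric in the coordinates of $U$. Apply (1) to $F$, now with $S_1$ in the role of $U$ and with the blocks $S_a'$. This gives

$$\|L_{S_1\cup S_1'}-L_{S_1}-L_{S_1'}+1\|_\rho\le C_\rho\|L\|_\rho/m\le C_\rho\|L\|_\rho\,l/n. \tag{2}$$

Suppose $k$ is a power of two. For a dyadic interval $V\subset\{1,\dots,k\}$ with halves $V'$ and $V''$, put $D_V=L_V-L_{V'}-L_{V''}+1$. Since $L_{\{i\}}=1$,

$$L_{\{1,\dots,k\}}-1=\sum_VD_V.$$

The $k/2l$ terms with $|V|=2l$ are independent and centered. For such terms $E|\sum D_V|^\rho\le2\sum E|D_V|^\rho$ [von Bahr and Esseen (1965)]. By (2), their sum has norm at most $C_\rho\|L\|_\rho(k/l)^{1/\rho}\,l/n$. Summing this geometric series over $l=1,2,4,\dots,k/2$ proves the claim.

For any other $k\le n/2$, pass to the next power of two, which can only increase the norm. For $k>n/2$ the claim is trivial. □
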